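# Type-I pseudomonotone vector quasi-variational inequalities under ℓ-hemicontinuity: a threshold at half the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems for multivalued vector equilibrium problems combine type-I pseudomonotonicity with u-hemicontinuity, or type-II pseudomonotonicity with ℓ-hemicontinuity. We ask whether type-I pseudomonotonicity can be combined with ℓ-hemicontinuity. We treat vector quasi-variational inequalities on a convex body in $\mathbb R^n$, with a compact-valued operator and a fixed ordering cone. The constraint map is lower semicontinuous, with solid convex values and a closed fixed point set. We prove that a solution exists if the operator is lower semicontinuous outside a set of zero $\lceil n/2\rceil$-dimensional Hausdorff measure. For every $n\ge2$ we construct a problem without solutions whose operator is lower semicontinuous outside an affine subspace of dimension $\lceil n/2\rceil$. For bounded operators, approximate solutions exist whatever the size of the discontinuity set. Exact solutions exist if, in addition, the data are semialgebraic and the constraint set is the whole body.

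**Keywords** Generalized vector quasi-equilibrium problems · ℓ-Hemicontinuity · Type-I pseudomonotone maps · Continuous selections · Hausdorff measure · Euler characteristic

**Mathematics Subject Classification** 49J40 · 90C33 · 54C65

## 1 Introduction and formulations

Since the work of Giannessi (1980), vector variational inequalities have been extended to multivalued operators and to constraints that depend on the unknown. For a multivalued operator, the conclusion in the definition of pseudomonotonicity can be required of some element of the image or of all its elements. The first version, often called weak pseudomonotonicity, has been used together with upper semicontinuity along segments; see Daniilidis and Hadjisavvas (1996), Konnov and Yao (1997) and Fu and Wan (2002). Lin et al. (2007) call the two versions type I and type II, and introduce ℓ-hemicontinuity. Their Theorem 3.1 pairs type I with u-hemicontinuity, and their Theorem 3.2 pairs type II with ℓ-hemicontinuity.

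In this paper we ask whether their problem (GVQEP)(I) is solvable when type I is paired with ℓ-hemicontinuity. The answer is negative in every dimension $n\ge2$. However, a counterexample must have a discontinuity set of Hausdorff dimension at least $\lceil n/2\rceil$, and this bound is attained. Without pseudomonotonicity, a single point of discontinuity can destroy solvability.

The following assumptions are in force throughout.

- $X\subseteq\mathbb R^n$, $n\ge1$, is compact and convex with nonempty interior.
- $\mathcal Z$ is a real Hausdorff topological vector space, $C\ne\mathcal Z$ is a closed convex cone in it, and $e\in\operatorname{int}C$.
- $T:X\to2^{L(\mathbb R^n,\mathcal Z)}$ has nonempty compact values. Here $L(\mathbb R^n,\mathcal Z)=\mathcal Z^n$ carries the product topology, so the evaluation $\langle\cdot,\cdot\rangle$ is continuous.
- $S:X\to2^X$ is lower semicontinuous, its values are convex with nonempty interior, and $\mathscr F=\{x\in X:x\in S(x)\}$ is closed.

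For the trifunction $F(t,x,y)=\{\langle t,y-x\rangle\}$, the problem of Lin et al. (2007) reads

$$
\text{(GVQEP)(I)}\quad
\begin{cases}
\text{Find }\bar x\in S(\bar x)\text{ such that every }y\in S(\bar x)\text{ satisfies}\\
\langle t,y-\bar x\rangle\notin-\operatorname{int}C\ \text{ for some }t\in T(\bar x).
\end{cases}
$$

The usual method first solves the Minty problem, in which $T(y)$ replaces $T(\bar x)$, and then lets $y$ tend to $\bar x$. The second step fails under lower semicontinuity. Take $S\equiv X=[-1,1]$ and $C=\mathbb R_+$, with $T(x)=\{-1\}$ for $x\le0$ and $T(x)=[-1,1]$ for $x>0$. This map is lower semicontinuous and type-I pseudomonotone. The point $0$ solves the Minty problem but not (GVQEP)(I).

Other results for discontinuous operators do not apply either. The upper sign-continuity used by Aussel and Hadjisavvas (2004) covers ℓ-hemicontinuous maps, but their monotonicity assumption concerns all elements of the images. Cubiotti (1993) and Castellani et al. (2018) need no monotonicity, but require strict descent to persist at nearby points, which fails in the example above. We know of no earlier existence theorem for the pairing studied here.

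## 2 Preliminaries

**Definition 2.1** (see Lin et al. 2007 for (i) and (iii)) *The map $T$ is called*

(i) type-I pseudomonotone *if, for all $x,y\in X$, the relation $\langle T(x),y-x\rangle\not\subseteq-\operatorname{int}C$ implies $\langle T(y),y-x\rangle\not\subseteq-\operatorname{int}C$;*

(ii) type-I monotone *if, for all $x,y\in X$ and $t\in T(x)$, there is $t'\in T(y)$ with $\langle t'-t,y-x\rangle\in C$;*

(iii) ℓ-hemicontinuous *if, for all $x,y\in X$, the map $s\mapsto\langle T(x+s(y-x)),y-x\rangle$ is lower semicontinuous at $0_+$.*

The function $\gamma(z)=\sup\{r\in\mathbb R:z-re\in C\}$ is finite, continuous, superadditive and positively homogeneous. Moreover $C=\{\gamma\ge0\}$ and $\operatorname{int}C=\{\gamma>0\}$ (Gerth and Weidner 1990). Put

$$
\mu(x,d)=\min_{t\in T(x)}\gamma(\langle t,d\rangle),\qquad x\in X,\ d\in\mathbb R^n .
$$

Each $\mu(x,\cdot)$ is finite, superadditive and positively homogeneous, hence continuous. A point $\bar x\in\mathscr F$ solves (GVQEP)(I) exactly when $\mu(\bar x,\bar x-y)\le0$ for all $y\in S(\bar x)$.

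**Lemma 2.1**

(a) *$T$ is type-I pseudomonotone if and only if*
$$
\mu(x,d)>0,\quad s>0,\quad x+sd\in X\quad\Longrightarrow\quad\mu(x+sd,d)>0. \tag{1}
$$

(b) *If $T$ is type-I monotone, then $\mu(y,y-x)\ge\mu(x,y-x)$ for all $x,y\in X$.*

(c) *If $T$ is ℓ-hemicontinuous and $x+sd\in X$ for small $s\ge0$, then for either sign*
$$
\limsup_{s\downarrow0}\mu(x+sd,\pm d)\le\mu(x,\pm d). \tag{2}
$$

(d) *If $x\in Y\subseteq X$ and $T|_Y$ is lower semicontinuous at $x$, then $\mu|_{Y\times\mathbb R^n}$ is upper semicontinuous at every $(x,d)$.*

(e) *If $T(X)$ is bounded, the functions $\mu(x,\cdot)$ have a common Lipschitz constant.*

*Proof* The contrapositive of Definition 2.1(i) says that $\mu(y,x-y)>0$ implies $\mu(x,x-y)>0$. This is (a).

For (b), exchange $x$ and $y$ in Definition 2.1(ii). For each $t\in T(y)$ we get $t'\in T(x)$ with $\langle t-t',y-x\rangle\in C$, and hence $\gamma(\langle t,y-x\rangle)\ge\gamma(\langle t',y-x\rangle)$.

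Parts (c) and (d) hold because the sets $\{z:\gamma(\pm z)<r\}$ and $\{(t,d):\gamma(\langle t,d\rangle)<r\}$ are open. In (e) we have $|\mu(x,d)|\le L|d|$ for some $L$, and superadditivity gives the Lipschitz bound. □

We use two classical results.

**Theorem 2.1** (Hurewicz and Wallman 1941, Chaps. II and V) *The set of points of $\mathbb R^n$ with exactly $i$ rational coordinates is zero-dimensional. If open sets $U_1,\dots,U_m$ cover a subset $Y$ of a zero-dimensional set in $\mathbb R^n$, then $Y$ is covered by pairwise disjoint open sets $V_l\subseteq U_l$.*

**Theorem 2.2** (see van den Dries 1998, Chaps. 4 and 8) *There is a finitely additive integer-valued function $\chi$ on semialgebraic sets which agrees with the usual Euler characteristic on compact sets. If all fibres of a semialgebraic map $E\to Y$ have the same value $q$ of $\chi$, then $\chi(E)=q\,\chi(Y)$.*

In particular, $\chi$ vanishes on half-open segments, and $\chi(\operatorname{int}X)=\chi(X)-\chi(\partial X)=(-1)^n$.

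From now on $k=\lfloor n/2\rfloor$, so that
$$
n-k=\lceil n/2\rceil,\qquad n-k-1\le k. \tag{3}
$$
A *flat* is an affine subspace. Let $\mathcal I$ be either the family of Lebesgue null subsets of $\mathbb R^n$ or the family of meagre subsets. The choice is fixed within each argument.

**Definition 2.2** *A set $N\subseteq\mathbb R^n$ is* thin *if $N+V\in\mathcal I$ for every $k$-dimensional linear subspace $V$.*

Subsets, homothetic images and countable unions of thin sets are thin. If $N$ is thin and $Y$ lies in a countable union of flats of dimension at most $k$, then $N-Y\in\mathcal I$. Hence there are arbitrarily small vectors $v$ with $(Y+v)\cap N=\emptyset$.

The proof of the next lemma adapts the construction of selections by successive cones due to Uspenskij (1998). For related results on upper semicontinuous maps whose values fail to be acyclic on a small set, see Górniewicz (2006).

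**Lemma 2.2** *Let $\Omega,P:X\to2^X$ satisfy the following conditions:*

(i) *the graph of $\Omega$ is open in $X\times\mathbb R^n$;*

(ii) *each $P(x)$ is nonempty, open in $\mathbb R^n$ and star-shaped, and contains $\Omega(x)$;*

(iii) *each set $P(x)\setminus\Omega(x)$ is thin;*

(iv) *the set $N_0=\{x\in X:P(x)\ne\Omega(x)\}$ is thin.*

*Then $x\in\Omega(x)$ for some $x\in X$.*

*Proof* We start with an extension property. Let $K$ be a finite polyhedron and $f:K\to\Omega(x)$ a continuous map. We claim that $f$ extends to a map of the cone over $K$ into $\Omega(x)$, provided that $x\notin N_0$ or $\dim K\le k-1$. The cone over the empty set is a point.

By (ii), $f$ has an extension $g$ with values in $P(x)$. This settles the case $x\notin N_0$. In the other case the cone has dimension at most $k$. Approximate $g$ by a piecewise linear map and translate it slightly. By (iii), this gives a map $g'$ into $\Omega(x)$ which is as close to $g$ as we wish. Since $f(K)$ is compact and $\Omega(x)$ is open, we may assume that the linear homotopy from $f$ to $g'|_K$ stays in $\Omega(x)$. Thus $f$ is null-homotopic in $\Omega(x)$, and the claim follows.

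Let $R_i$ be the set of points with exactly $i$ rational coordinates. The set $R_{n-k}\cup\dots\cup R_n$ is a countable union of $k$-dimensional flats. By (iv), after moving the origin we may assume that it misses $N_0$. Then (3) gives
$$
N_0\subseteq R_0\cup\dots\cup R_k. \tag{4}
$$

We construct finite families $\mathcal V_0,\dots,\mathcal V_n$, each consisting of pairwise disjoint nonempty relatively open subsets of $X$. Members of different families are regarded as distinct. Let $K_i$ be the simplicial complex whose simplices are the sets $\sigma\subseteq\mathcal V_0\cup\dots\cup\mathcal V_i$ that contain at most one member of each family and satisfy $\bigcap_{V\in\sigma}\overline V\ne\emptyset$. Thus $\dim K_i\le i$. Let $K_i(x)$ be the subcomplex of those $\sigma$ for which this intersection contains $x$. We identify complexes with their polyhedra, and we require that

- $\mathcal V_0\cup\dots\cup\mathcal V_i$ covers $X\cap(R_0\cup\dots\cup R_i)$;
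- there is a continuous $f_i:K_i\to\mathbb R^n$ with $f_i(K_i(x))\subseteq\Omega(x)$ for all $x\in X$.

Start with $K_{-1}=\emptyset$. At stage $i$, let $Y_i$ be the compact set of points of $X$ not yet covered. If $x\in Y_i\cap N_0$, then $i\le k$ by (4). Hence, for every $x\in Y_i$, the claim extends $f_{i-1}|_{K_{i-1}(x)}$ to a map $g_x$ of the cone into $\Omega(x)$.

The complex is finite, the image of $g_x$ is compact, and (i) holds. So $x$ has a relatively open neighbourhood $U_x$ such that
$$
K_{i-1}(x')\subseteq K_{i-1}(x)\quad\text{and}\quad\operatorname{im}g_x\subseteq\Omega(x')\qquad\text{for all }x'\in\overline{U_x}.
$$
Finitely many $U_x$ cover $Y_i$. Theorem 2.1 gives a finite disjoint family $\mathcal V_i$ covering $Y_i\cap R_i$, with each $V\in\mathcal V_i$ contained in some $U_{x(V)}$.

If $\sigma\cup\{V\}$ is a simplex of $K_i$ with $V\in\mathcal V_i$ and $\sigma\in K_{i-1}$, then $\sigma\in K_{i-1}(x(V))$. Define $f_i$ on this simplex by $g_{x(V)}$, with $V$ as the apex. No two new vertices are adjacent, so these definitions give a continuous extension of $f_{i-1}$ with the required property.

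At the end, the families cover $X$. A subordinate partition of unity defines a continuous map $\pi:X\to K_n$ with $\pi(x)\in K_n(x)$. Then $f_n\circ\pi$ is a continuous selection of $\Omega$, and Brouwer's theorem applies. □

## 3 Existence and nonexistence results for solutions of (GVQEP)(I)

Let $\Gamma=\{(x,d)\in X\times\mathbb R^n:\mu(x,d)>0\}$.

**Definition 3.1** *A pair $(x,d)\in X\times\mathbb R^n$ is* defective *if*
$$
x+d\in\operatorname{int}X,\qquad(x,d)\in\overline\Gamma,\qquad\mu(x,d)<0.
$$
*We denote by $N$ the set of all $x$ that occur in a defective pair.*

The role of pseudomonotonicity is to make defects propagate along segments. As a result, the single set $N$ controls both (iii) and (iv) of Lemma 2.2.

**Proposition 3.1** *Let $T$ be type-I pseudomonotone and ℓ-hemicontinuous.*

(a) *If $(x,d)$ is defective, then so is $(x+sd,(1-s)d)$ for all small $s>0$.*

(b) *If $N$ is thin, then (GVQEP)(I) has a solution.*

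*Proof* (a) Let $(x_m,d_m)\in\Gamma$ converge to $(x,d)$, and let $0<s<1$. For large $m$ we have $x_m+d_m\in X$, so $(x_m+sd_m,(1-s)d_m)\in\Gamma$ by (1). Hence $(x+sd,(1-s)d)\in\overline\Gamma$. By (2), $\mu(x+sd,d)<0$ for small $s$.

(b) Suppose that there is no solution. For $x\notin\mathscr F$ put $P(x)=\Omega(x)=\operatorname{int}S(x)$. For $x\in\mathscr F$ put
$$
\begin{aligned}
P(x)&=\{y\in\operatorname{int}S(x):\mu(x,y-x)<0\},\\
\Omega(x)&=\{y\in\operatorname{int}S(x):(x,y-x)\notin\overline\Gamma\}.
\end{aligned}
$$
In both cases $x\notin P(x)$. We check the conditions of Lemma 2.2.

A point $y\in\operatorname{int}S(x)$ lies in the interior of a simplex with vertices in $S(x)$. All simplices with nearby vertices contain a fixed neighbourhood of $y$. Since $S$ is lower semicontinuous with convex values, the graph of $\operatorname{int}S$ is therefore open. As $\mathscr F$ and $\overline\Gamma$ are closed, (i) follows.

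Condition (ii) is clear for $x\notin\mathscr F$. Let $x\in\mathscr F$. Since $x$ is not a solution and $\mu(x,\cdot)$ is continuous, there is $y_x\in\operatorname{int}S(x)$ with $\mu(x,x-y_x)>0$. Superadditivity gives $y_x\in P(x)$. For $y\in P(x)$ and $z=(1-s)y+sy_x$ with $0\le s\le1$, it also gives
$$
\mu(x,z-x)\le(1-s)\mu(x,y-x)-s\,\mu(x,x-y_x)<0.
$$
Thus $P(x)$ is star-shaped about $y_x$, and it is open. If $\mu(x,d)\ge0$, then $(x,d+\eta(x-y_x))\in\Gamma$ for all $\eta>0$, so $(x,d)\in\overline\Gamma$. Hence $\Omega(x)\subseteq P(x)$.

If $y\in P(x)\setminus\Omega(x)$, then $(x,y-x)$ is defective. So $N_0\subseteq N$, which gives (iv). By (a),
$$
P(x)\setminus\Omega(x)\subseteq\bigcup_{m\ge1}\bigl(x+m(N-x)\bigr),
$$
which gives (iii). Lemma 2.2 yields a point $x\in\Omega(x)\subseteq P(x)$, a contradiction. □

We can now prove the main existence result. We write $\mathcal H^q$ for $q$-dimensional Hausdorff measure.

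**Theorem 3.1** *Let $T$ be type-I pseudomonotone and ℓ-hemicontinuous. Assume one of the following conditions:*

(i) *$T$ is lower semicontinuous at every point outside a set of $\mathcal H^{\lceil n/2\rceil}$-measure zero;*

(ii) *the restriction of $T$ to $X\cap Y$ is lower semicontinuous for every flat $Y$ of dimension $\lfloor n/2\rfloor$;*

(iii) *$T$ is type-I monotone.*

*Then (GVQEP)(I) is solvable.*

*Proof* By Proposition 3.1(b), it suffices to show that $N$ is thin. Let $V$ be a $k$-dimensional linear subspace.

(i) By Lemma 2.1(d), $T$ is not lower semicontinuous at any point of $N$. Hence $\mathcal H^{n-k}(N)=0$. The orthogonal projection of $N$ onto $V^\perp$ is then null in $V^\perp$, so $N+V$ is Lebesgue null.

(ii) Let $O,W$ be open balls in $\mathbb R^n$ with rational centres and radii. Denote by $G(O,W)$ the interior in $\mathbb R^n$ of
$$
\{x'\in X\cap O:\mu(x',d')>0\text{ for some }d'\in W\}.
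$$
The set $G(O,W)+V$ is open. Its boundary is therefore nowhere dense, and it is invariant under translations by $V$. We show that these countably many boundaries cover $N$. It will follow that $N+V$ is meagre.

Let $(x,d)$ be defective. By Lemma 2.1(d), we can choose $O\ni x$ and $W\ni d$ such that $\mu<0$ on $(X\cap O\cap(x+V))\times W$. With $G=G(O,W)$, this gives $x\notin G+V$.

Let $(x_m,d_m)\in\Gamma$ converge to $(x,d)$. For large $m$ we have $x_m\in O$, and the open set
$$
W_m=\{d'\in W:\mu(x_m,d')>0,\ x_m+d'\in\operatorname{int}X\}
$$
is nonempty. By (1), the open set $x_m+sW_m$ lies in $G$ for all small $s>0$. Thus $x_m\in\overline G$, and so $x\in\overline G$. Hence $x$ lies on the boundary of $G+V$.

(iii) We show that $N=\emptyset$. Otherwise Proposition 3.1(a) gives a defective pair $(x,d)$ with $x\in\operatorname{int}X$. Choose a simplex with vertices $q_0,\dots,q_n\in X$ that contains $x$ in its interior. By Lemma 2.1(b),
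$$
\mu(x',x'-q_i)\ge\mu(q_i,x'-q_i),
$$
and the right side is bounded for $x'\in X$. For $x'$ near $x$, the convex hull of the vectors $x'-q_i$ contains a fixed ball about $0$. By concavity, there is $L$ such that $\mu(x',h)\ge-L|h|$ for all such $x'$ and all $h$.

Let $(x_m,d_m)\in\Gamma$ converge to $(x,d)$, and let $p=x+sd$ with $0<s<1$. For large $m$,
$$
\mu(p,p-x_m)\ge\mu(x_m,p-x_m)\ge s\,\mu(x_m,d_m)-L|p-x_m-sd_m|.
$$
In the limit, $\mu(x+sd,d)\ge0$. By (2), $\mu(x,d)\ge0$, a contradiction. □

Condition (ii) is void for $n=1$, and concerns only lines for $n=2,3$.

**Corollary 3.1** *Let $T$ be type-I pseudomonotone. Then (GVQEP)(I) is solvable if $n=1$ and $T$ is ℓ-hemicontinuous, or if $n\le3$ and $T$ is lower semicontinuous on every segment.*

*Remark 3.1* (a) Let $\mathcal Z=\mathbb R$ and $S\equiv X$. If $T$ is lower semicontinuous everywhere, existence follows without monotonicity by applying the selection theorem of Michael (1956) to $\operatorname{co}T$. That result tolerates no exceptional point. On the unit disc in $\mathbb C$, put $T(0)=1$ and
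$$
T(r\exp(i\phi))=\exp\bigl(i\min\{\phi/r,2\pi\}\bigr),\qquad0<r\le1,\quad0\le\phi\le2\pi.
$$
This map is continuous off the origin and on every segment. It never vanishes and equals the outer normal on the circle, so the problem has no solution. Hence pseudomonotonicity cannot be dropped from Theorem 3.1(i) or (ii).

(b) In the scalar case, type-I monotonicity is the relaxed one-sided Lipschitz condition for $-T$ with constant $0$ (Donchev and Farkhi 1998). The solvability theory of Beyn and Rieger (2011) for relaxed one-sided Lipschitz maps assumes upper semicontinuity. Our proof of (iii) follows the idea of the continuity theorem of Kato (1964). The proof of (ii) is a variant of the category argument for separately continuous functions; see Kershner (1943).

Next we show that the dimension in Theorem 3.1(i) is optimal for every $n\ge2$. Even replacing zero measure by finite measure makes the statement false.

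**Theorem 3.2** *Let $n\ge2$, $\mathcal Z=\mathbb R$ and $C=\mathbb R_+$. There are a semialgebraic convex body $X\subseteq\mathbb R^n$ and a semialgebraic map $T:X\to2^{\mathbb R^n}$ with nonempty compact convex values such that*

(i) *$T$ is type-I pseudomonotone and ℓ-hemicontinuous;*

(ii) *$T$ is lower semicontinuous at every point outside one flat of dimension $\lceil n/2\rceil$;*

(iii) *(GVQEP)(I) with $S\equiv X$ has no solution.*

*Proof* It suffices to treat $n=2j$. For $n=2j+1$ one then takes $X\times[0,1]$ and the map $(x,\tau)\mapsto T(x)\times\{0\}$.

Index the coordinates of $\mathbb R^{j+1}$ by $0,\dots,j$. Let $\Delta$ be the standard simplex, with vertices $v^0,\dots,v^j$, relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. Put $H=\{w\in\mathbb R^{j+1}:\sum_iw_i=0\}$, $c=1/(j+1)$ and
$$
X=\{(a,b)\in\Delta\times H:|b|\le c/2\},
$$
where $|\cdot|$ is the Euclidean norm. We identify the affine hull of $X$ with $\mathbb R^{2j}$, and write directions as $d=(u,w)\in H\times H$. The exceptional flat will be $\{b=0\}$. Define
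$$
\kappa(a)=\min_{1\le l\le j}a_l,\qquad\varphi(w)=\min_{1\le l\le j}w_l-c|w|.
$$
The function $\varphi$ is concave and positively homogeneous, and $\varphi(w^*)>0$ for $w^*=(-j,1,\dots,1)$.

*Step 1: a field of cones.* We attach a set $A(x)$ of directions to each $x=(a,b)\in X$.

If $b\ne0$, put $r=|b|$, $\nu=b/r$ and $\lambda=\kappa(a)\max\{\varphi(\nu)+r,0\}$. Then $A(x)$ is defined by
$$
|w-\langle\nu,w\rangle\nu|<r\langle\nu,w\rangle, \tag{5}
$$
$$
a_i|w|<(2r+\lambda)u_i\quad\text{for all }i\in\{0,\dots,j\}\text{ with }\nu_i>r\text{ and }a_i>0. \tag{6}
$$
If $b=0$ and $a\in\partial\Delta$, it is defined by
$$
w_i<0\quad\text{for all }i\text{ with }a_i>0. \tag{7}
$$
If $b=0$ and $a\in\Delta^\circ$, it is defined by
$$
\varphi(w)>0,\qquad a_l|w|^2<\kappa(a)\varphi(w)u_l\quad(1\le l\le j). \tag{8}
$$
Each $A(x)$ is an open convex cone not containing $0$. For (8), this follows from the concavity of $\sqrt{\varphi(w)u_l}$ where both factors are positive.

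For every $x\in X$ there is $y\in X$ with
$$
x-y\in A(x). \tag{9}
$$
Indeed, if $b\ne0$, choose $i$ with $b_i<0$ and take $y=(v^i,0)$. In case (7), choose $i$ with $a_i=0$ and a small $w\in H$ whose coordinates other than $w_i$ are negative, and take $y=(a,-w)$. In case (8), take $y=(v^0,-\varepsilon w^*)$ with $\varepsilon>0$ small.

*Step 2: the operator.* Let $A(x)^*$ be the cone of all $t\in H\times H$ that are nonnegative on $A(x)$. Put
$$
T(x)=\begin{cases}
\operatorname{co}\{t\in A(x)^*:|b|\le|t|\le1/|b|\},&b\ne0,\\
\operatorname{co}\{t\in A(x)^*:|t|=1\},&b=0.
\end{cases}
$$
The values are nonempty, compact and convex. The graph is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. Taking $e=1$, separation gives
$$
\mu(x,d)>0\iff d\in A(x),\qquad\mu(x,d)\ge0\iff d\in\overline{A(x)}.
$$
Thus (9) proves (iii).

*Step 3: pseudomonotonicity.* Let $d\in A(x)$, $s>0$ and $x'=x+sd\in X$. Primes denote quantities at $x'$. By Lemma 2.1(a), we must show that $d\in A(x')$.

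Suppose first that $b\ne0$. Condition (5) says that the angle between $b$ and $w$ is acute, with tangent less than $r$. Along the segment this angle does not increase, while $r$ increases. So (5) persists. The derivatives along the segment satisfy
$$
|\dot\nu|=\frac{|w-\langle\nu,w\rangle\nu|}{r}<\langle\nu,w\rangle=\dot r,\qquad|w|<2\dot r.
$$
Hence each $\nu_i-r$ decreases, $\varphi(\nu)+r=\min_{l\ge1}(\nu_l+r)-c$ increases, and $s|w|<2(r'-r)$.

We also have $\lambda'\ge\lambda$. This is clear if $\lambda=0$. If $\lambda>0$, then $a_l>0$ and $\nu_l>c-r\ge r$ for all $l\ge1$. So (6) gives $u_l>0$ for all $l\ge1$, and $\kappa$ increases too.

Now let $\nu_i'>r'$ and $a_i'>0$. Then $\nu_i>r$. We have $u_i>0$ and $a_i|w|<(2r+\lambda)u_i$: this follows from (6) if $a_i>0$, and from $u_i=a_i'/s$ if $a_i=0$. Therefore
$$
a_i'|w|=a_i|w|+s|w|u_i<(2r'+\lambda')u_i,
$$
which is (6) at $x'$.

Suppose next that $b=0$. Then $w\ne0$, $r'=s|w|$ and $\nu'=w/|w|$, so (5) holds at $x'$. Let $\nu_i'>r'$ and $a_i'>0$. In particular, $w_i>0$.

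In case (7) this forces $a_i=0$. Then $u_i>0$ and $a_i'|w|=r'u_i<2r'u_i$.

In case (8) we have $w_0<0$, so $i\ge1$. Also $u_l>0$ for all $l\ge1$, and hence $\lambda'\ge\kappa(a)\varphi(w)/|w|$. Thus $a_i'|w|<(\lambda'+r')u_i$. In both cases (6) holds at $x'$.

*Step 4: lower semicontinuity.* Let $x_m\to x=(a,b)$ with $b\ne0$. Each inequality in (5) and (6) that is imposed at $x$ is also imposed at nearby points, with continuous coefficients. The system at $x$ is convex and strictly feasible, so its non-strict version describes $\overline{A(x)}$. Consequently, every cluster point of a sequence $d_m\in\overline{A(x_m)}$ belongs to $\overline{A(x)}$.

Given $t\in A(x)^*$, take the Moreau decomposition $t=t_m-d_m$, where $t_m\in A(x_m)^*$, $d_m\in\overline{A(x_m)}$ and $t_m\perp d_m$. Then $|d_m|^2=-\langle t,d_m\rangle$. So $(d_m)$ is bounded, and each cluster point $d$ satisfies $|d|^2=-\langle t,d\rangle\le0$. Hence $t_m\to t$. Rescaling and taking convex combinations proves (ii).

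The restriction of $T$ to $\Delta^\circ\times\{0\}$ is lower semicontinuous by the same argument. Indeed, the cones (8) are images of one fixed cone under linear isomorphisms that depend continuously on $a$.

*Step 5: ℓ-hemicontinuity.* By Step 4 we need only consider $x=(a,0)$. Let $x+d\in X$, and put $x_s=x+sd$ and $I_s=\langle T(x_s),d\rangle$. Each $I_s$ is an interval.

Let $w=0$. If $a\in\Delta^\circ$, the last paragraph of Step 4 applies. If $a\in\partial\Delta$, then $I_0=\{0\}$, because (7) does not involve $u$. On each of the cones (7) and (8), some coordinate of the second component has constant sign. So $T(x_s)$ contains a vector with zero first component, and $0\in I_s$ for all $s$.

Let $w\ne0$ and $r=s|w|$. By (5), $(0,w/|w|)\in A(x_s)^*$, and hence
$$
I_s\supseteq[\,r|w|,\ |w|/r\,].
$$
So every nonnegative number is a limit of points of $I_s$ as $s\downarrow0$. This suffices if $d\in\overline{A(x)}$.

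Assume that $d\notin\overline{A(x)}$, and let $\delta_s=\operatorname{dist}(d,A(x_s))$. If $\delta_s>0$, some unit vector $t\in A(x_s)^*$ has $\langle t,d\rangle=-\delta_s$, and so $-\delta_s/r\in I_s$. It is therefore enough to prove that $\liminf_{s\downarrow0}\delta_s>0$, since every real number then lies in $I_s$ for small $s$.

If this fails, there are $s_m\downarrow0$ and $d_m\in A(x_{s_m})$ with $d_m\to d$. Passing to the limit in (6) gives
$$
a_i|w|^2\le\kappa(a)\max\{\varphi(w),0\}\,u_i\qquad\text{whenever }w_i>0\text{ and }a_i>0. \tag{10}
$$
Suppose that there is no such index $i$. Since $w$ has a positive coordinate, $a\in\partial\Delta$, and (7) gives $d\in\overline{A(x)}$.

Suppose that there is such an index. Then $\kappa(a)>0$ and $\varphi(w)>0$, so (10) applies to every $l\ge1$. It follows that $u_l>0$ for all $l\ge1$, and hence $u_0<0$. As $a+u\in\Delta$, this forces $a_0>0$. Thus $a\in\Delta^\circ$, and (8) and (10) give $d\in\overline{A(x)}$.

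Both cases contradict our assumption. □

The operator just constructed is unbounded near $\{b=0\}$. For bounded operators we obtain two results in which the size of the discontinuity set plays no role.

**Theorem 3.3** *Let $T$ be type-I pseudomonotone and ℓ-hemicontinuous, and let $T(X)$ be bounded. For every $\varepsilon>0$ there is $\bar x\in S(\bar x)$ such that each $y\in S(\bar x)$ satisfies*
$$
\langle t,y-\bar x\rangle+\varepsilon e\notin-\operatorname{int}C\quad\text{for some }t\in T(\bar x).
$$

*Proof* Suppose not. Then for each $x\in\mathscr F$ there is $y\in S(x)$ with $\mu(x,x-y)>\varepsilon$. Define $P$ as in the proof of Proposition 3.1(b). As shown there, its values are nonempty, open and star-shaped, and $x\notin P(x)$. We prove that its graph is open. This contradicts Lemma 2.2 with $\Omega=P$.

Let $x_m\in\mathscr F$, $\mu(x_m,d_m)\ge0$ and $(x_m,d_m)\to(x,d)$, with $x+d\in\operatorname{int}X$. We must show that $\mu(x,d)\ge0$. Choose $h_m\in X-X$ with $\mu(x_m,h_m)>\varepsilon$. We may assume that $h_m\to h$.

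Fix $\eta>0$ so small that $d'=d+\eta h$ satisfies $x+d'\in X$. Let $p=x+sd'$ with $0<s<1$. We have
$$
\mu(x_m,d_m+\eta h_m)>\eta\varepsilon,\qquad\frac{p-x_m}{s}-(d_m+\eta h_m)\to0.
$$
By Lemma 2.1(e), $\mu(x_m,p-x_m)>0$ for large $m$. By (1), $\mu(p,p-x_m)>0$, and so $\mu(x+sd',d')\ge0$. Letting $s\downarrow0$ and using (2), we get $\mu(x,d+\eta h)\ge0$. Finally let $\eta\downarrow0$. □

Our last result replaces Brouwer's theorem by a double count with the Euler characteristic, in the manner of the integral calculus of Viro (1988).

**Theorem 3.4** *Let $\mathcal Z$ be finite-dimensional and $S\equiv X$. Let $X$, $C$ and the graph of $T$ be semialgebraic, and let $T$ be type-I pseudomonotone and ℓ-hemicontinuous. If $T(X)$ is bounded, or if $T$ is lower semicontinuous on every segment, then (GVQEP)(I) is solvable.*

*Proof* Suppose not. Then for each $x\in X$ there is $h_x$ with $x-h_x\in\operatorname{int}X$ and $\mu(x,h_x)>0$. We first prove that
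$$
\mu(x,d)\ge0,\quad p=x+d\in\operatorname{int}X\quad\Longrightarrow\quad\mu(p,d)\ge0. \tag{11}
$$
For $\eta>0$ and small $s>0$, put
$$
d_s=(1-s)d+s\eta h_x,\qquad p_s=x+d_s=p+s(\eta h_x-d)\in X.
$$
Then $\mu(x,d_s)>0$, so $\mu(p_s,d_s)>0$ by (1). If $T$ is lower semicontinuous on segments, Lemma 2.1(d) gives (11). If $T(X)$ is bounded, Lemma 2.1(e) gives a constant $L$ with
$$
\mu(p_s,d-\eta h_x)\ge-L|d_s-d+\eta h_x|.
$$
Now (2), with the minus sign, yields $\mu(p,d-\eta h_x)\ge-L\eta|h_x|$. Letting $\eta\downarrow0$ proves (11).

Let $J(x)=\bigcup_{s>0}s(\operatorname{int}X-x)$, which is an open convex cone. Consider the semialgebraic set
$$
E=\{(x,d):x\in X,\ |d|=1,\ d\in J(x),\ \mu(x,d)\ge0\}.
$$
Map $(x,d)$ to the pair $(x-\langle x,d\rangle d,\ d)$, which represents the oriented line through $x$ with direction $d$. By (11), a nonempty fibre is a final part of the chord of $X$ on that line, without the last point of the chord. By (2), it contains its own initial point. So every fibre is empty or a half-open segment, and Theorem 2.2 gives $\chi(E)=0$.

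Now project $E$ to $X$. Put $B(x)=\{d:|d|=1,\ \mu(x,d)\ge0\}$. This compact set is contracted to a point by normalizing $(1-s)d+sh_x$, $0\le s\le1$. Hence $\chi(B(x))=1$. For $x\in\operatorname{int}X$, the fibre of $E$ is $B(x)$.

For $x\in\partial X$, the fibre is $B(x)\cap J(x)$. Here $-h_x\in J(x)$ and $0\notin J(x)$. So $d\notin J(x)$ implies $(1-s)d+sh_x\notin J(x)$ for $0\le s\le1$. The same contraction therefore preserves the compact set $B(x)\setminus J(x)$, which contains $h_x/|h_x|$. Thus the fibre has Euler characteristic $1-1=0$.

By Theorem 2.2, $\chi(E)=\chi(\operatorname{int}X)=(-1)^n$. This contradicts $\chi(E)=0$. □

*Remark 3.2* Since the data in Theorem 3.2 are semialgebraic, the two alternative assumptions of Theorem 3.4 cannot both be omitted. Conversely, Theorem 3.4 shows that no semialgebraic example with the properties in Theorem 3.2 can be bounded.

## 4 Conclusions

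We studied (GVQEP)(I) for type-I pseudomonotone, ℓ-hemicontinuous operators in $\mathbb R^n$, with a fixed cone and solid constraint sets. These two assumptions guarantee a solution only for $n=1$. For $n\ge2$, the least Hausdorff dimension of the set where lower semicontinuity fails, among problems without a solution, is exactly $\lceil n/2\rceil$. Solutions also exist for type-I monotone ℓ-hemicontinuous operators, and under lower semicontinuity on flats of dimension $\lfloor n/2\rfloor$.

We have not shown that the dimension of the flats in Theorem 3.1(ii) is optimal for $n\ge4$. We also do not know whether semialgebraicity can be removed from Theorem 3.4. Moving cones, nonlinear trifunctions and infinite-dimensional domains are not covered by our existence theorems.
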